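\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\dt}{\widetilde d}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Solution Selection in Ghost Stochastic Approximation}
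\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghost stochastic approximation is known to approach the Karush--Kuhn--Tucker
(KKT) set of a nonconvex problem with inequality constraints. We ask which KKT
points it chooses. The answer is governed by the parameter that the method
never computes: the least penalty weight $\Lambda(x)$ for which $x$ is
stationary for the ghost penalty. We assume analytic data, linearly
independent active gradients, nondegenerate noise of bounded variance, and
nonincreasing Robbins--Monro stepsizes $\gamma_\nu$. If
$\sum_\nu\gamma_\nu^{3/2}=\infty$, then almost surely $\Lambda$ converges along
the iterates to one of finitely many values, and every accumulation point is a
critical point of $\Lambda$ on its stratum of the KKT set. This set may be
singular, and neither strict complementarity nor a second-order condition is
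needed. On a nondegenerate manifold of KKT points on which $\Lambda$ is a Morse
function, the iterates converge to a local \emph{maximizer} of $\Lambda$. The
stepsize condition is sharp: if $\sum_\nu\gamma_\nu^{3/2}<\infty$, the iterates
converge and can settle near any local minimizer. A planar example shows that,
under the Mangasarian--Fromovitz condition alone, they can instead travel
around a circle of minimizers forever.
\end{abstract}

\section{Introduction}

Let $F$ and $C_1,\ldots,C_m$ be expectations that are accessible through
sampling, and consider
\begin{equation}\label{eq:prob}
 \min_{x\in\RR^n}F(x)\qquad\text{subject to}\qquad
 C_i(x)\le0,\quad i=1,\ldots,m.
\end{equation}
Choudhary, Facchinei, Kungurtsev, Lampariello, and Scutari \cite{ghostSA},
building on \cite{ghost}, solve \eqref{eq:prob} by the recursion
\begin{equation}\label{eq:iter}
 x^{\nu+1}=x^\nu+\gamma_\nu\dt^\nu,\qquad \dt^\nu=d(x^\nu)+M_\nu .
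\end{equation}
Here $M_\nu$ is centered noise, and $d(x)$ solves a quadratic subproblem whose
linearized constraints are relaxed by an amount $\kappa(x)\ge0$. They prove
that bounded iterates approach the KKT set $\cS$, under a constraint
qualification and a weak Sard condition. Their proof uses the ghost penalty
$W(x;\varepsilon)=F(x)+\varepsilon^{-1}\max\{0,C_1(x),\ldots,C_m(x)\}$, which
does not enter the algorithm.

When $\cS$ contains a continuum, this leaves open which of its points are
chosen. All of them are equilibria of $\dot x=d(x)$, and the series
$\sum_\nu\gamma_\nu M_\nu$ converges, so one might expect the choice to be an
accident of the early iterations. This is not so. In the problem
\begin{equation}\label{eq:box}
 \min\ x_1x_2\qquad\text{subject to}\qquad 0\le x_1\le1,\quad 1\le x_2\le2,
\end{equation}
the KKT set is $\{0\}\times[1,2]$, and all its points are global minimizers.
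Yet for $\gamma_\nu=(\nu+1)^{-p}$ with $1/2<p\le2/3$, identity curvature, and
nondegenerate noise, almost every run that approaches this segment converges
to $(0,2)$; see Example~\ref{ex:box}.

The selected point is the one with the largest multiplier. In general, a KKT
point $x$ with a unique multiplier $\mu(x)$ is stationary for
$W(\cdot\,;\varepsilon)$ exactly when
\[
 \varepsilon^{-1}\ge\Lambda(x):=\|\mu(x)\|_1 .
\]
We call $\Lambda$ the \emph{penalty threshold}. Its role has a short informal
explanation. Noise sustains a constraint violation of order
$\sqrt{\gamma_\nu}$, and hence a relaxation $\kappa$ of the same order.
Relaxing all constraints by $\kappa$ lowers the objective near $x$ by about
$\kappa\Lambda(x)$. The iterates are therefore pushed toward larger values of
$\Lambda$, by about $\gamma_\nu^{3/2}$ per step.

Noise-induced motion along a manifold of minimizers is well understood for
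unconstrained gradient methods with small constant stepsizes
\cite{LiWangArora,Shalova}, by means of Katzenberger's theorem
\cite{Katzenberger}. These results require a smooth manifold with a
nondegenerate normal Hessian. For unbiased gradient noise their clock is
$\sum_\nu\gamma_\nu^2$, which is finite for Robbins--Monro stepsizes. Singular
sets of minimizers have been studied for Langevin dynamics and simulated
annealing \cite{Larsson,WangZhu}. A bias of order $\sqrt\gamma$ caused by a
kink in the mean field was established in \cite{ZhangHuo} for contractive
recursions, where the equilibrium is unique. Selection by a slowly vanishing
perturbation is classical when the perturbation is added deliberately
\cite{AttouchCominetti}. Convergence of stochastic gradient iterates for
analytic objectives was proved in \cite{Tadic} for $p>3/4$ and in
\cite{DereichKassing} for $p>2/3$. Convergence of iterates and multipliers in
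equality-constrained stochastic SQP is studied in \cite{CurtisJiangWang}. We
know of no earlier selection result for the ghost method, or of one governed
by the penalty threshold.

The first contribution is an almost-sure selection theorem for analytic
problems under the linear independence constraint qualification (LICQ),
Theorem~\ref{th:select}. It allows a singular KKT set and uses only second
moments of the noise. We show that, on late intervals, the accumulated
relaxation and the accumulated length of the population directions are both of
order $\sum\gamma_\nu^{3/2}$ near points with a nonzero multiplier. Thom's
regularity condition, applied to the Lagrangian, then identifies the motion on
this time scale as gradient ascent of $\Lambda$ along the strata of $\cS$.
Theorem~\ref{th:frozen} shows that the condition
$\sum_\nu\gamma_\nu^{3/2}=\infty$ is sharp.

The second contribution determines the limit more precisely. On nondegenerate
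parts of $\cS$, critical points of $\Lambda$ with an ascent direction of second
order are avoided (Theorem~\ref{th:avoid}). For a Morse threshold the limit is
therefore a local maximizer. A counterexample shows that LICQ cannot be
replaced by the extended Mangasarian--Fromovitz condition (eMFCQ) of
\cite{ghostSA}. It also shows that the hypotheses of \cite{ghostSA} do not
imply convergence of the iterates, even for analytic data.

Section~\ref{s:pop} contains the deterministic estimates, and
Section~\ref{s:sel} proves the selection theorem. Section~\ref{s:max} treats
convergence to maximizers, and Section~\ref{s:mfcq} gives the counterexample.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, and
$a_\pm=\max\{\pm a,0\}$. The matrix $\nabla C$ has columns $\nabla C_i$, and
$\cA(x)=\{i:C_i(x)=0\}$. The letters $c$ and $K$ denote positive deterministic
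constants that may change from line to line.

\section{Population directions and the penalty threshold}\label{s:pop}

We recall the direction of \cite{ghostSA}. Given $0<\lambda<1$ and
$0<\rho<\beta$, put
\[
 \phi(x)=\max_iC_i(x)_+,\qquad
 q(x)=\min_{\|v\|_\infty\le\rho}\max_i\bigl(C_i(x)+\nabla C_i(x)^Tv\bigr)_+,
 \qquad \kappa=(1-\lambda)\phi+\lambda q.
\]
Then $d(x)$ is the solution of
\begin{equation}\label{eq:qp}
 \min_{\|d\|_\infty\le\beta}\ \nabla F(x)^Td+\tfrac12d^TH(x)d
 \qquad\text{subject to}\qquad C(x)+\nabla C(x)^Td\le\kappa(x)e .
\end{equation}
Fix a radius $R$, and let $\cS_R=\{x\in\cS:\|x\|\le R\}$ and
$\cS^\circ=\{x\in\cS:\|x\|<R\}$.

\begin{assumption}[Analytic data and LICQ]\label{as:data}
The functions $F$ and $C_i$ are real analytic on $\RR^n$. The matrix $H(x)$ is
symmetric, positive definite, and continuous in $x$. The
Mangasarian--Fromovitz condition holds at feasible points with $\|x\|\le R$.
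At each $x\in\cS_R$, the gradients $\nabla C_i(x)$, $i\in\cA(x)$, are linearly
independent.
\end{assumption}

This assumption is in force in Sections~\ref{s:pop}--\ref{s:max}. It makes
$\cS_R$ compact, and we suppose that this set is nonempty.

\subsection{Multipliers and a merit function}

\begin{lemma}[The subproblem near the KKT set]\label{lem:local}
There are $\delta_0>0$ and a bounded open neighborhood $\cN$ of $\cS_R$ on
which the following statements hold.
\begin{enumerate}
\item $\|\zeta\|\le K\|\nabla C(x)\zeta\|$ whenever
$\supp\zeta\subseteq J(x):=\{i:|C_i(x)|\le\delta_0\}$.
\item $\kappa=(1-\lambda)\phi$ and $\phi\le K\|d\|$.
\item There is a unique $\mu=\mu(x)$ such that
\begin{equation}\label{eq:kkt}
 \nabla F+Hd+\nabla C\mu=0,\qquad
 0\le\mu\ \perp\ \kappa e-C-\nabla C^Td\ge0 .
\end{equation}
The maps $d$ and $\mu$ are continuous, $d$ vanishes on $\cS$, and
$\supp\mu(x)\subseteq J(x)$.
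\item On $\cS$, the map $\mu$ is locally the restriction of an analytic map.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement follows from LICQ and compactness. Fix $\bar x\in\cS_R$ and
put $\cA=\cA(\bar x)$. A short Mangasarian--Fromovitz direction makes all
linearized constraints negative at $\bar x$, and hence nearby. Thus $q=0$ near
$\bar x$, and feasibility of $d$ gives $\lambda\phi\le\max_i|\nabla C_i^Td|$.

The eMFCQ holds near $\bar x$. By \cite[Lemma~2.4]{ghostSA}, $d$ is continuous
there and vanishes exactly at KKT points. So near $\bar x$ the box is inactive,
and only rows in $\cA$ can be active in \eqref{eq:qp}. Their gradients are
independent, which gives \eqref{eq:kkt} with
$\mu_\cA=-(\nabla C_\cA^T\nabla C_\cA)^{-1}\nabla C_\cA^T(\nabla F+Hd)$ and all
other entries zero. This formula proves the remaining claims near $\bar x$, and
a finite cover finishes the proof.
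\end{proof}

We define $\Lambda=e^T\mu$ on all of $\cN$. For $I\subseteq\{1,\ldots,m\}$,
introduce the partial Lagrangian
\[
 L_I(x,\mu)=F(x)+\sum_{i\in I}\mu_iC_i(x),\qquad (x,\mu)\in\RR^{n+m}.
\]
If $x\in\cN$ and $I=\supp\mu(x)$, then \eqref{eq:kkt} gives, at $(x,\mu(x))$,
\begin{equation}\label{eq:gradL}
 \nabla_xL_I=-Hd,\qquad
 \partial_{\mu_i}L_I=\kappa-\nabla C_i^Td\quad(i\in I),\qquad
 \|\nabla L_I\|\le K\|d\|.
\end{equation}
Call $I$ \emph{admissible} for $y\in\cS_R$ if
$\supp\mu(y)\subseteq I\subseteq\cA(y)$. In that case $(y,\mu(y))$ is a
critical point of $L_I$ with value $F(y)$.

We use the {\L}ojasiewicz inequality \cite{Lojasiewicz} in the following form.
An analytic function $G$ has finitely many critical values on a compact set
$Z$. If $\mathcal V$ is a nonempty finite set containing them, then
\begin{equation}\label{eq:loj}
 \dist(G(z),\mathcal V)^\alpha\le K\|\nabla G(z)\|\qquad(z\in Z)
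\end{equation}
for every $\alpha<1$ sufficiently close to $1$. In particular, $F(\cS_R)$ is
finite, so the weak Sard condition of \cite{ghostSA} holds automatically.

The kink of $W$ produces errors of first order in the noise, which are too
large for our purpose. We use instead a Moreau envelope, as in
\cite{DavisDrusvyatskiy}, with an extra term that absorbs the relaxation.

\begin{lemma}[Merit function]\label{lem:merit}
After shrinking $\cN$, there are a continuous function $V:\RR^n\to\RR$ that is
bounded below, a Borel map $g:\cN\to\RR^n$, and $\alpha\in(1/2,1)$ such that,
for $x\in\cN$ and $x'\in\RR^n$,
\begin{gather}
 V(x')\le V(x)+g(x)^T(x'-x)+K\|x'-x\|^2,\label{eq:V1}\\
 g(x)^Td(x)\le-c\|d(x)\|^2,\qquad
 \|g(x)\|+|V(x)|^\alpha\le K\|d(x)\|.\label{eq:V2}
\end{gather}
Moreover, $V\ge0$ near every local minimizer of \eqref{eq:prob} in $\cS_R$.
\end{lemma}

\begin{proof}
Let $\mathcal X$ be the set of feasible points of norm at most $R+1$. For small
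$t>0$ put
\[
 E(x)=\min_{y\in\mathcal X}\Bigl\{F(y)+\frac1{2t}\|y-x\|^2\Bigr\}.
\]
Let $y=y(x)$ be a Borel choice of minimizer, and let $u=y-x$. Using $y$ as a
competitor at $x'$ gives
\[
 E(x')\le E(x)-\frac{u^T(x'-x)}t+\frac{\|x'-x\|^2}{2t}.
\]

\emph{Descent of the envelope.}
Suppose that $\dist(x,\cS_R)\le t$. Until $t$ is fixed, constants do not depend
on it. If $L$ is a Lipschitz constant of $F$ on $\mathcal X$, comparison with a
nearest point of $\cS_R$ gives $\|u\|^2\le t^2+2tL(\|u\|+t)$. Hence
$\|u\|\le(2L+1)t$. For small $t$, it follows that $x,y\in\cN$ and $\|y\|<R+1$.
By Lemma~\ref{lem:local}(1), there is then a multiplier $\zeta\ge0$ with
\[
 \nabla F(y)+u/t+\nabla C(y)\zeta=0,\qquad \zeta^TC(y)=0,\qquad
 \|\zeta\|\le K,\qquad\supp\zeta\subseteq J(x).
\]
Subtract the first identity from \eqref{eq:kkt} and use
Lemma~\ref{lem:local}(1) again:
\begin{equation}\label{eq:diff}
 \nabla C(x)(\mu-\zeta)=u/t-Hd+O(\|u\|),\qquad
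 \|\mu-\zeta\|\le K(\|u\|/t+\|d\|).
\end{equation}
The two complementarity relations imply
\[
 0\le(\mu-\zeta)^T\bigl(C(x)+\nabla C(x)^Td-\kappa e-C(y)\bigr)
 =(\mu-\zeta)^T\bigl(\nabla C(x)^T(d-u)-\kappa e\bigr)+O(\|u\|^2).
\]
Inserting \eqref{eq:diff}, we obtain
\[
 u^Td/t\ge\|u\|^2/t+d^THd-K\|u\|(\|u\|+\|d\|)-K\kappa(\|u\|/t+\|d\|).
\]
Now fix $t$ small. Young's inequality gives
\begin{equation}\label{eq:env}
 u^Td/t\ge c(\|u\|^2+\|d\|^2)-K\phi^2 .
\end{equation}
Since $\phi\le K\|d\|$, this also shows that $\|u\|\le K\|d\|$.

\emph{Absorbing the relaxation.}
Choose $r\ge2$ with $m^{1/r}(1-\lambda)<1$, and put $N(z)=\|z_+\|_r^2$ and
$P=N\circ C$. The function $N$ is convex, is nondecreasing in each entry, and
has a Lipschitz gradient. Hence, on $\cN$,
\[
 \nabla P^Td\le N(C+\nabla C^Td)-N(C)\le m^{2/r}\kappa^2-\phi^2\le-c\phi^2,
\]
while $0\le P\le K\phi^2$ and $\|\nabla P\|\le K\phi$. Multiply $P$ by a smooth
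nonnegative cutoff with compact support that equals one on $\cN$. Since
$F(\cS_R)$ is finite, there is a smooth compactly supported function $F_*$ that
equals $F$ on $\cS_R$ and is locally constant near $\cS_R$. Set
\[
 V=E-F_*+AP,\qquad g=-u/t+A\nabla P .
\]
For a large constant $A$, this gives \eqref{eq:V1} and the two bounds on $g$.

\emph{The size of $V$.}
With $I=\supp\zeta$, we have $L_I(y,\zeta)=F(y)$ and
$\nabla L_I(y,\zeta)=(-u/t,0)$. Apply \eqref{eq:loj} to the finitely many
functions $L_I$ with a common set $\mathcal V\supseteq F(\cS_R)$. When $x$ is
close to $\cS_R$, so is $y$, and the point of $\mathcal V$ nearest to $F(y)$ is
$F_*(x)$. Thus $|F(y)-F_*(x)|^\alpha\le K\|d\|$. The other terms of $V$ are
nonnegative and $O(\|d\|^2)$, which proves \eqref{eq:V2}. Near a local
minimizer $\bar x$, we have $V(x)\ge F(y)-F(\bar x)\ge0$.
\end{proof}

\subsection{The direction along the KKT set}

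Any finite family of bounded subanalytic sets is compatible with a finite
Whitney stratification into connected subanalytic $C^2$ manifolds
\cite[4.8]{DriesMiller}. We need only Whitney's condition (a): if points of one
stratum converge to a point $p$ of another, then every limit of their tangent
spaces contains the tangent space at $p$. The following consequence, Thom's
condition, is classical \cite{Hironaka}. We recall its proof, which follows an
idea of Pham recorded in \cite{HammLe}.

\begin{lemma}[Thom's condition]\label{lem:thom}
Let $G$ be analytic on $\RR^N$, and let $Z$ be a bounded subanalytic set of
critical points of $G$. Then $Z$ has a finite partition into subanalytic $C^2$
manifolds such that, for each $\bar z\in Z$ and each vector $w$ tangent to its
manifold at $\bar z$,
\[
 \nabla G(z)^Tw=o(\|\nabla G(z)\|)\qquad\text{as }z\to\bar z\text{ in }\RR^N.
\]
\end{lemma}

\begin{proof}
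Treating each critical value separately, assume that $G=0$ on $Z$. Take an open
ball containing $Z$, an exponent $\alpha$ for which \eqref{eq:loj} holds on its
closure, and a rational $s\in(0,1-\alpha)$. Stratify the graph of
$f=\operatorname{sign}(G)|G|^s$ over the ball, compatibly with $Z\times\{0\}$.

Let $z_k\to\bar z$ with $\nabla G(z_k)\ne0$. Move each $z_k$ slightly, changing
the direction of $\nabla G(z_k)$ by at most $1/k$, so that $G(z_k)\ne0$ and
$(z_k,f(z_k))$ lies in an $N$-dimensional stratum. The normal there is
$(\nabla f(z_k),-1)$. The vector $\nabla f(z_k)$ is parallel to
$\nabla G(z_k)$, and its norm is at least $c|G(z_k)|^{s-1+\alpha}\to\infty$.
Condition (a), applied to $(w,0)$, gives
$\nabla G(z_k)^Tw/\|\nabla G(z_k)\|\to0$.
\end{proof}

For an embedded $C^2$ manifold $\Sigma\subseteq\cS^\circ$ and $y\in\Sigma$, let
$\grad\Lambda(y)\in T_y\Sigma$ denote the gradient of $\Lambda|_\Sigma$ in the
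inner product defined by $H(y)$.

\begin{definition}[Adapted partition]\label{def:adapted}
Consider a finite partition of $\cS^\circ$ into connected embedded $C^2$
manifolds, called strata. Let $\cZ=\{y\in\cS^\circ:\grad\Lambda(y)=0\}$, where
the gradient is taken along the stratum $\Sigma$ of $y$. The partition is
\emph{adapted} if $\Lambda(\cZ)$ is finite and, for every $y\in\cS^\circ$,
there is a linear projection $\Pi_y$ of $\RR^n$ onto $T_y\Sigma$ with
\begin{equation}\label{eq:key}
 \Pi_y\,d(x)=\kappa(x)\grad\Lambda(y)+o(\|d(x)\|)
 \qquad\text{as }x\to y\text{ in }\RR^n.
\end{equation}
\end{definition}

\begin{lemma}[Tangential part of the direction]\label{lem:adapted}
There is an adapted partition that depends only on $F$, $C$, and $R$.
\end{lemma}

\begin{proof}
For each $I$, apply Lemma~\ref{lem:thom} to $L_I$ and to the set of points
$(y,\mu(y))$, $y\in\cS^\circ$, for which $I$ is admissible. Partition
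$\cS^\circ$ into connected subanalytic $C^2$ manifolds $\Sigma$ with two
properties. First, $\cA(y)$ and $\supp\mu(y)$ are constant on $\Sigma$. Second,
for every admissible $I$, the map $y\mapsto(y,\mu(y))$ sends $\Sigma$ into a
single manifold of the partition for $L_I$. The set $\cZ\cap\Sigma$ does not
depend on $H$ and is subanalytic. It is thus a finite union of connected
manifolds, and $\Lambda$ is constant on each. Hence $\Lambda(\cZ)$ is finite.

Fix $y\in\Sigma$. For $w\in T_y\Sigma$, let $\eta_w$ be the derivative of
$\mu|_\Sigma$ at $y$ in the direction $w$. Define $\Pi_yv\in T_y\Sigma$ by
\begin{equation}\label{eq:Pi}
 w^TH(y)\Pi_yv=\bigl(H(y)w+\nabla C(y)\eta_w\bigr)^Tv\qquad(w\in T_y\Sigma).
\end{equation}
The vector $\eta_w$ is supported in $\supp\mu(y)$, and the corresponding
constraints vanish on $\Sigma$. So $\nabla C(y)\eta_w$ is orthogonal to
$T_y\Sigma$, and $\Pi_y$ is the identity on $T_y\Sigma$.

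For $x$ near $y$, the set $I=\supp\mu(x)$ is admissible for $y$. By
\eqref{eq:gradL},
\begin{equation}\label{eq:pair}
 \nabla L_I(x,\mu(x))^T(w,\eta_w)
 =\kappa(x)\,e^T\eta_w-\bigl(H(x)w+\nabla C(x)\eta_w\bigr)^Td(x).
\end{equation}
The left side is $o(\|d(x)\|)$, by Lemma~\ref{lem:thom}, \eqref{eq:gradL}, and
continuity of $\mu$. Replacing $H(x)$ and $\nabla C(x)$ by their values at $y$
costs another $o(\|d(x)\|)$. Since $e^T\eta_w=w^TH(y)\grad\Lambda(y)$, we obtain
\eqref{eq:key}.
\end{proof}

\section{Stochastic approximation and selection}\label{s:sel}

Let the recursion \eqref{eq:iter} be adapted to a filtration
$(\mathcal F_\nu)$, and write $\EE_\nu=\EE[\,\cdot\mid\mathcal F_\nu]$ and
$d^\nu=d(x^\nu)$.

\begin{assumption}[Stepsizes and noise]\label{as:noise}
The stepsizes $\gamma_\nu\in(0,1]$ are deterministic and nonincreasing, with
$\sum_\nu\gamma_\nu=\infty$ and $\sum_\nu\gamma_\nu^2<\infty$. There are
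$\sigma,b>0$ such that, on $\{x^\nu\in\cN\}$,
\begin{equation}\label{eq:noise}
 \EE_\nu M_\nu=0,\qquad \EE_\nu\|M_\nu\|^2\le\sigma^2,\qquad
 \EE_\nu|v^TM_\nu|\ge b\|v\|
\end{equation}
for every $\mathcal F_\nu$-measurable vector $v$. The neighborhood $\cN$ may be
shrunk for this purpose.
\end{assumption}

This assumption is in force in Sections~\ref{s:sel} and~\ref{s:max}. We work on
the event
\[
 \Omega_R=\Bigl\{\limsup_\nu\|x^\nu\|<R,\ \ \dist(x^\nu,\cS_R)\to0\Bigr\}.
\]
Under the boundedness, eMFCQ, and noise hypotheses of
\cite[Theorem~3.8 or Corollary~3.10]{ghostSA}, almost every run belongs to
$\Omega_R$ for some $R$.

\begin{remark}[The multilevel estimator]
The first two conditions in \eqref{eq:noise} are those of \cite{ghostSA}. The
third is the usual excitation condition \cite{Pemantle,BrandiereDuflo}. The
estimator of \cite{ghostSA} satisfies all three, for example, when strict
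complementarity holds on $\cS_R$ and the only randomness is additive
nondegenerate Gaussian noise in the objective gradient. The step is then
locally affine in the sampled gradient, so
\cite[Theorems~4.2 and~4.6]{ghostSA} give the first two conditions. The
estimator is a one-sample direction plus an independent correction. The law of
that direction dominates a multiple of Lebesgue measure on a ball of fixed
radius, so Jensen's inequality gives the third condition.
\end{remark}

\subsection{Auxiliary lemmas}

A sequence of random terms is \emph{negligible} if its series converges almost
surely on $\Omega_R$. Martingale differences are negligible if their
conditional variances are summable on $\Omega_R$. Nonnegative terms are
negligible if their conditional means are summable there. In using these facts
we multiply the term of index $\nu$ by $\mathbf1_{\{x^\nu\in\cN\}}$, which
changes finitely many terms on $\Omega_R$. In particular, $\gamma_\nu M_\nu$
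and $\gamma_\nu^2\|\dt^\nu\|^2$ are negligible.

\begin{lemma}[Square summability]\label{lem:square}
Almost surely on $\Omega_R$, $\sum_\nu\gamma_\nu\|d^\nu\|^2<\infty$.
\end{lemma}

\begin{proof}
For $x^\nu\in\cN$, Lemma~\ref{lem:merit} gives
\begin{equation}\label{eq:descent}
 V(x^{\nu+1})\le V(x^\nu)-c\gamma_\nu\|d^\nu\|^2
 +\gamma_\nu g(x^\nu)^TM_\nu+K\gamma_\nu^2\|\dt^\nu\|^2 .
\end{equation}
The last two terms are negligible, and $V$ is bounded below.
\end{proof}

For $h>0$, let $\psi_h(u)=(\|u\|^2+h^2)^{1/2}$. This function is convex in $u$,
and it is $1$-Lipschitz in each of $u$ and $h$.

\begin{lemma}[Gain from convexity]\label{lem:gap}
Let $\xi$ be a centered random vector with $\EE\|\xi\|\ge b_1>0$ and
$\EE\|\xi\|^2\le\sigma_1^2$. There is $c\in(0,1]$, depending only on $b_1$ and
$\sigma_1$, such that
\[
 \EE\,\psi_h(u+\gamma\xi)-\psi_h(u)\ge
 c\,\frac{\gamma^2}{h}\,\mathbf1_{\{\|u\|\le h\}}\qquad(0<\gamma\le h).
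\]
\end{lemma}

\begin{proof}
For $\|u\|>h$ this is Jensen's inequality. On the ball of radius $2h$ we have
$\nabla^2\psi_h\succeq h^2\psi_h^{-3}I\succeq5^{-3/2}h^{-1}I$. Hence, for
$\|u\|\le h$,
\[
 \psi_h(u+\gamma\xi)-\psi_h(u)-\gamma\nabla\psi_h(u)^T\xi
 \ge\frac{\min\{\gamma\|\xi\|,h\}^2}{23h}
 \ge\frac{\gamma^2}{23h}\min\{\|\xi\|,1\}^2 .
\]
The Cauchy--Schwarz inequality, applied to
$\|\xi\|=\min\{\|\xi\|,1\}\max\{\|\xi\|,1\}$, gives
$\EE\min\{\|\xi\|,1\}^2\ge b_1^2/(1+\sigma_1^2)$.
\end{proof}

\subsection{Length and relaxation over an interval}

Put $T_{j,\ell}=\sum_{\nu=j}^{\ell-1}\gamma_\nu^{3/2}$. The symbol $o_j$ denotes
a nonnegative random sequence that does not depend on $\ell$ and tends to zero
almost surely on $\Omega_R$. The estimates below hold for all large $j$ and all
$\ell>j$.

\begin{lemma}[Upper bound on the length]\label{lem:length}
Almost surely on $\Omega_R$,
\[
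 \sum_{\nu=j}^{\ell-1}\gamma_\nu\|d^\nu\|\le KT_{j,\ell}+o_j .
\]
\end{lemma}

\begin{proof}
We regularize the classical {\L}ojasiewicz length argument at the scale of the
noise. With $\alpha$ from Lemma~\ref{lem:merit}, set
\[
 h_\nu=\gamma_\nu^{1/(2\alpha)},\qquad
 \Psi_\nu(v)=\int_0^v(h_\nu+|s|)^{-\alpha}\,ds .
\]
The function $\Psi_\nu$ is increasing. For all real $v$ and $\Delta$,
\begin{align}
 |\Psi_\nu(v+\Delta)-\Psi_\nu(v)|
 &\le\min\{\gamma_\nu^{-1/2}|\Delta|,\,K|\Delta|^{1-\alpha}\},\label{eq:P1}\\
 \Psi_\nu(v+\Delta)-\Psi_\nu(v)
 &\le\Psi_\nu'(v)\,(\Delta+\Delta^2/h_\nu),\label{eq:P2}\\
 |\Psi_{\nu+1}(v)-\Psi_\nu(v)|
 &\le\chi_\nu:=(h_\nu^{1-\alpha}-h_{\nu+1}^{1-\alpha})/(1-\alpha).\label{eq:P3}
\end{align}
Here \eqref{eq:P2} follows from
$|\Psi_\nu'(v+s)/\Psi_\nu'(v)-1|\le|s|/h_\nu$, and \eqref{eq:P3} follows by
integrating the difference of the integrands over $[0,\infty)$. The numbers
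$\chi_\nu$ are nonnegative and summable.

\emph{One step.}
Let $x^\nu\in\cN$ and $v_\nu=V(x^\nu)$. By \eqref{eq:V1},
$v_{\nu+1}\le v_\nu+\Delta_\nu+Q_\nu$, where
$\Delta_\nu=\gamma_\nu g(x^\nu)^T\dt^\nu$ and
$Q_\nu=K\gamma_\nu^2\|\dt^\nu\|^2$. Therefore
\begin{equation}\label{eq:onestep}
 \Psi_{\nu+1}(v_{\nu+1})-\Psi_\nu(v_\nu)\le Y_\nu+Z_\nu+\chi_\nu,
\end{equation}
where
\[
 Y_\nu=\Psi_\nu(v_\nu+\Delta_\nu)-\Psi_\nu(v_\nu),\qquad
 Z_\nu=\min\{\gamma_\nu^{-1/2}Q_\nu,\,KQ_\nu^{1-\alpha}\}.
\]
By \eqref{eq:V2},
\[
 \EE_\nu\Delta_\nu\le-c\gamma_\nu\|d^\nu\|^2,\qquad
 \EE_\nu\Delta_\nu^2\le K\gamma_\nu^2\|d^\nu\|^2,\qquad
 \Psi_\nu'(v_\nu)\ge\frac c{\sqrt{\gamma_\nu}+\|d^\nu\|}.
\]
Since $\alpha>1/2$, we have $\gamma_\nu/h_\nu\to0$. So \eqref{eq:P2} gives,
beyond a deterministic index,
\begin{equation}\label{eq:means}
 \EE_\nu Y_\nu\le-\frac{c\gamma_\nu\|d^\nu\|^2}{\sqrt{\gamma_\nu}+\|d^\nu\|}
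 \le-c\gamma_\nu\|d^\nu\|+c\gamma_\nu^{3/2},\qquad
 \EE_\nu Z_\nu\le K\gamma_\nu^{3/2}.
\end{equation}
By \eqref{eq:P1}, $\EE_\nu Y_\nu^2\le K\gamma_\nu\|d^\nu\|^2$. Thus
$Y_\nu-\EE_\nu Y_\nu$ is negligible, by Lemma~\ref{lem:square}. Also
$|\Psi_\nu(v_\nu)|\le K|v_\nu|^{1-\alpha}\to0$ on $\Omega_R$. After summing
\eqref{eq:onestep}, it remains to prove
\begin{equation}\label{eq:Z}
 \sum_{\nu=j}^{\ell-1}Z_\nu\le KT_{j,\ell}+o_j .
\end{equation}

\emph{The quadratic remainders.}
Fix $\delta>0$, and put $Z_\nu^\delta=\min\{Z_\nu,\delta\}$ and
$s_j=\log(1/\gamma_j)/(4\delta)$. For large $j$ we have $s_j\ge1$ and
$Ks_j\gamma_j^{(1-\alpha)/4}\le1$. Let $\nu\ge j$. On
$\{Q_\nu\le\gamma_\nu^{1/4}\}$, it follows that $s_jZ_\nu\le1$, so
$\exp(s_jZ_\nu^\delta)\le1+2s_jZ_\nu$. The complementary event has conditional
probability at most $K\gamma_\nu^{7/4}$, and on it
$\exp(s_jZ_\nu^\delta)\le\gamma_j^{-1/4}\le\gamma_\nu^{-1/4}$. Hence
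\[
 \EE_\nu\exp(s_jZ_\nu^\delta)\le\exp(K_1s_j\gamma_\nu^{3/2}),
\]
with $K_1$ independent of $\delta$. The maximal inequality for nonnegative
supermartingales yields
\[
 \PP\Bigl(\sup_{\ell>j}\Bigl[\sum_{\nu=j}^{\ell-1}Z_\nu^\delta
 -K_1T_{j,\ell}\Bigr]>8\delta\Bigr)\le\exp(-8\delta s_j)=\gamma_j^2 .
\]
These probabilities are summable. Since $Q_\nu\to0$, eventually
$Z_\nu^\delta=Z_\nu$. The Borel--Cantelli lemma, applied for
$\delta=1,1/2,1/3,\ldots$, proves \eqref{eq:Z}.
\end{proof}

The matching lower bound is a discrete version of Tanaka's formula.

\begin{lemma}[Lower bound on the relaxation]\label{lem:clock}
The following statements hold almost surely on $\Omega_R$.
\begin{enumerate}
\item Let $f$ be a $C^2$ function with $\|\nabla f\|$ bounded away from zero on
a Borel set $\mathcal O\subseteq\cN$. If $x^j,\ldots,x^\ell\in\mathcal O$, then
\[
 \sum_{\nu=j}^{\ell-1}\gamma_\nu\bigl(|f(x^\nu)|+|\nabla f(x^\nu)^Td^\nu|\bigr)
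 \ge cT_{j,\ell}-|f(x^\ell)|-o_j .
\]
\item If, for some $i$, $\mu_i(x^\nu)>0$ for all $j\le\nu\le\ell$, then
$\sum_{\nu=j}^{\ell-1}\gamma_\nu\kappa(x^\nu)\ge cT_{j,\ell}-o_j$.
\end{enumerate}
The first statement does not use Assumption~\ref{as:data}. It holds whenever
the iterates eventually remain in a bounded set $\cN$ on which \eqref{eq:noise}
is satisfied.
\end{lemma}

\begin{proof}
Put $f_\nu=f(x^\nu)$, $\xi_\nu=\nabla f(x^\nu)^TM_\nu$, and
$B_\nu=\psi_{\sqrt{\gamma_\nu}}(f_\nu+\gamma_\nu\xi_\nu)
-\psi_{\sqrt{\gamma_\nu}}(f_\nu)$. Taylor's formula and the Lipschitz
properties of $\psi$ give
\[
 \psi_{\sqrt{\gamma_{\nu+1}}}(f_{\nu+1})-\psi_{\sqrt{\gamma_\nu}}(f_\nu)
 \ge B_\nu-\gamma_\nu|\nabla f(x^\nu)^Td^\nu|-K\gamma_\nu^2\|\dt^\nu\|^2
 -(\sqrt{\gamma_\nu}-\sqrt{\gamma_{\nu+1}}).
\]
The last two terms are negligible. So is $B_\nu-\EE_\nu B_\nu$, because
$|B_\nu|\le\gamma_\nu|\xi_\nu|$. For $x^\nu\in\mathcal O$, Lemma~\ref{lem:gap}
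gives
\[
 \EE_\nu B_\nu\ge c\gamma_\nu^{3/2}\mathbf1_{\{|f_\nu|\le\sqrt{\gamma_\nu}\}}
 \ge c\gamma_\nu^{3/2}-\gamma_\nu|f_\nu|.
\]
Summing, and using
$\psi_{\sqrt{\gamma_\ell}}(f_\ell)\le|f_\ell|+\sqrt{\gamma_j}$, proves the first
statement.

For the second, take $f=C_i$ and $\mathcal O=\{x\in\cN:\mu_i(x)>0\}$. On this
set, Lemma~\ref{lem:local} gives $\|\nabla C_i\|\ge c$ and
$\nabla C_i^Td=\kappa-C_i$. In particular $|f_\nu|\le K\|d^\nu\|\le o_j$. Write
$\kappa_\nu=\kappa(x^\nu)$. Since $f_{\nu+1}-f_\nu$ equals
$\gamma_\nu\nabla C_i(x^\nu)^Td^\nu$ plus a negligible term, we get
$-\sum\gamma_\nu f_\nu\le\sum\gamma_\nu(\kappa_\nu-f_\nu)\le o_j$. Moreover,
\[
 |f_\nu|+|\kappa_\nu-f_\nu|\le\kappa_\nu+2|f_\nu|
 \le\kappa_\nu+4\phi(x^\nu)-2f_\nu
 =\Bigl(1+\frac4{1-\lambda}\Bigr)\kappa_\nu-2f_\nu .
\]
The first statement now implies the second.
\end{proof}

\subsection{Almost-sure selection}

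Fix an adapted partition. When $\sum_\nu\gamma_\nu^{3/2}=\infty$, define
$X(t)=x^\nu$ for $T_{0,\nu}\le t<T_{0,\nu+1}$. A \emph{limit curve} is a locally
uniform limit on $[0,\infty)$ of shifts $X(s_k+\cdot)$ with $s_k\to\infty$. We
apply the ODE method \cite{Benaim} on this slower clock. The use of
almost-everywhere tangency to strata follows \cite{DDKL}.

\begin{lemma}[Limit curves ascend the threshold]\label{lem:flow}
Suppose that $\sum_\nu\gamma_\nu^{3/2}=\infty$. Almost surely on $\Omega_R$,
every sequence $s_k\to\infty$ has a subsequence that defines a limit curve.
Every limit curve $y$ is Lipschitz, takes values in $\cS^\circ$, and satisfies
\begin{equation}\label{eq:flow}
 \dot y(t)=a(t)\grad\Lambda(y(t)),\qquad c\le a(t)\le K,
 \qquad\text{for almost every }t.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Theta(t)=\sum_{i<\nu}\gamma_i\kappa(x^i)$ for
$T_{0,\nu}\le t<T_{0,\nu+1}$. Lemma~\ref{lem:length}, the bound
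$\kappa\le K\|d\|$, and the negligibility of $\gamma_\nu M_\nu$ give
\[
 \|X(t')-X(t)\|+|\Theta(t')-\Theta(t)|\le K(t'-t)+o(1)
\]
as $t\to\infty$, uniformly in $t'\ge t$. By the Arzel\`a--Ascoli argument,
$X(s_k+\cdot)$ and $\Theta(s_k+\cdot)-\Theta(s_k)$ converge along a subsequence
to $K$-Lipschitz functions $y$ and $\vartheta$. The values of $y$ are
accumulation points of the iterates, so they lie in $\cS^\circ$.

For almost every $t$, both functions are differentiable at $t$, and $t$ is not
isolated in $y^{-1}(\Sigma)$, where $\Sigma$ is the stratum of $y(t)$. Fix such
a $t$. Then $\dot y(t)\in T_{y(t)}\Sigma$. Let $\epsilon>0$. For small $h>0$ and
large $k$, the iterates with times in $[s_k+t,s_k+t+h]$ are so close to $y(t)$
that the remainder in \eqref{eq:key} has norm at most $\epsilon\|d^\nu\|$.
Multiply \eqref{eq:key} by $\gamma_\nu$, sum over these iterates, and let
$k\to\infty$. Lemma~\ref{lem:length} gives
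\[
 \bigl\|\Pi_{y(t)}\bigl(y(t+h)-y(t)\bigr)
 -\bigl(\vartheta(t+h)-\vartheta(t)\bigr)\grad\Lambda(y(t))\bigr\|
 \le K\epsilon h .
\]
Divide by $h$, let $h\downarrow0$, and then let $\epsilon\downarrow0$. This
yields $\dot y(t)=\dot\vartheta(t)\grad\Lambda(y(t))$.

If the gradient vanishes, any value of $a(t)$ will do. Otherwise
$\Lambda(y(t))>0$, because $\Lambda$ is nonnegative. Some $\mu_i$ is then
positive near $y(t)$, and Lemma~\ref{lem:clock}(2) gives
$\dot\vartheta(t)\ge c$.
\end{proof}

\begin{theorem}[Selection by the penalty threshold]\label{th:select}
Let Assumptions~\ref{as:data} and~\ref{as:noise} hold, and let
$\sum_\nu\gamma_\nu^{3/2}=\infty$. Let $\cZ$ be the critical set of $\Lambda$
for any adapted partition. Then, almost surely on $\Omega_R$, the sequence
$\Lambda(x^\nu)$ converges to an element of the finite set $\Lambda(\cZ)$, and
every accumulation point of $(x^\nu)$ belongs to $\cZ$. If $\cZ$ is finite, the
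iterates converge.
\end{theorem}

\begin{proof}
Fix a sample path for which Lemma~\ref{lem:flow} holds. By
Lemma~\ref{lem:local}(4), $\Lambda\circ y$ is locally Lipschitz for every limit
curve $y$. By \eqref{eq:flow}, almost everywhere,
\begin{equation}\label{eq:ascent}
 \frac{d}{dt}\Lambda(y)=a\,(\grad\Lambda)^TH(y)\grad\Lambda\ge0 .
\end{equation}
If $\Lambda(y(1))=\Lambda(y(0))$, then $\grad\Lambda(y)=0$ and $\dot y=0$ almost
everywhere on $[0,1]$. In that case $y$ is constant on $[0,1]$, and
$y(0)\in\cZ$.

Suppose that $\Lambda(x^\nu)$ does not converge. Choose
$v\notin\Lambda(\cZ)$ strictly between its lower and upper limits. For all
large $s$,
\[
 \Lambda(X(s))\ge v\quad\Longrightarrow\quad\Lambda(X(s+1))\ge v .
\]
Otherwise some limit curve would satisfy $\Lambda(y(0))\ge v\ge\Lambda(y(1))$,
and the preceding paragraph would give $v\in\Lambda(\cZ)$. So there is $s_0$
with $\Lambda(X(s_0+k))\ge v$ for all integers $k\ge0$. Every accumulation point
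of the iterates has the form $y(t)$, with $t\in[0,1]$, for a limit curve
obtained from these shifts. By \eqref{eq:ascent},
$\liminf_\nu\Lambda(x^\nu)\ge v$, a contradiction.

Thus $\Lambda(x^\nu)$ converges, and $\Lambda$ is constant on every limit
curve. Each accumulation point is the initial point of a limit curve, so it
lies in $\cZ$. Finally, the set of accumulation points is connected, because
the iterates are bounded and $x^{\nu+1}-x^\nu\to0$. If it is finite, it is a
single point.
\end{proof}

For all other stepsizes, no local minimizer is singled out.

\begin{theorem}[Sharpness of the stepsize condition]\label{th:frozen}
Let Assumptions~\ref{as:data} and~\ref{as:noise} hold, and let
$\sum_\nu\gamma_\nu^{3/2}<\infty$. Then the iterates converge almost surely on
$\Omega_R$. Moreover, for every local minimizer $\bar x\in\cS^\circ$ and every
$\delta>0$, there are a neighborhood $\cU$ of $\bar x$ and an index $j_0$ such
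that, for $j\ge j_0$,
\[
 \PP\bigl(\|x^\nu-\bar x\|<\delta\text{ for all }\nu\ge j\mid\mathcal F_j\bigr)
 \ge1-\delta\qquad\text{on }\{x^j\in\cU\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:length} gives $\sum_\nu\gamma_\nu\|d^\nu\|<\infty$, which proves
convergence. For the second claim, decrease $\delta$ so that the closed ball of
radius $2\delta$ about $\bar x$ lies in $\cN\cap\{V\ge0\}$. Let $\tau$ be the
first $\nu\ge j$ with $\|x^\nu-\bar x\|\ge\delta$.

In the notation of Lemma~\ref{lem:length}, $\Psi_\nu(v_\nu)\ge-K$ always. It is
nonnegative for $j\le\nu\le\tau$, unless the step into $x^\tau$ is longer than
$\delta$. That event has conditional probability at most
$K\delta^{-2}\sum_{\nu\ge j}\gamma_\nu^2$. Summing \eqref{eq:onestep} up to
$\min\{\tau,\ell\}$, using \eqref{eq:means}, and letting $\ell\to\infty$ gives
\[
 c\,\EE_j\sum_{j\le\nu<\tau}\gamma_\nu\|d^\nu\|
 \le K|V(x^j)|^{1-\alpha}
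 +K\sum_{\nu\ge j}\bigl(\gamma_\nu^{3/2}+\chi_\nu+\delta^{-2}\gamma_\nu^2\bigr).
\]
The right side tends to zero as $j\to\infty$ and $x^j\to\bar x$. By Doob's
inequality, so does the conditional mean of the largest norm of the stopped
sums $\sum\gamma_\nu M_\nu$. Markov's inequality now gives
$\PP(\tau<\infty\mid\mathcal F_j)\le\delta$.
\end{proof}

For $\gamma_\nu=\gamma_0(\nu+1)^{-p}$, the two theorems cover $1/2<p\le2/3$ and
$2/3<p\le1$, respectively. The convergence assertion in the second range is a
constrained counterpart of the result of \cite{DereichKassing}.

\begin{example}[A bilinear program]\label{ex:box}
Consider \eqref{eq:box} with $H=I$, $R>2$, and
$\sum_\nu\gamma_\nu^{3/2}=\infty$. Here $\cS=\{0\}\times[1,2]$, LICQ holds, and
$\Lambda(0,x_2)=x_2$. Strict complementarity fails at both endpoints. By
Theorem~\ref{th:select}, $\Lambda(x^\nu)$ converges on $\Omega_R$, so the
iterates converge to some $(0,\bar x_2)$.

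Suppose that $\bar x_2<2$. Near the limit, the separable subproblem gives
\[
 d_1=-x_1-\kappa,\qquad d_2=\max\{-x_1,\,1-x_2-\kappa\}.
\]
Thus $d_2-d_1\ge\kappa$, and convergence of the iterates forces
$\sum_\nu\gamma_\nu\kappa(x^\nu)<\infty$. This contradicts
Lemma~\ref{lem:clock}(2). Hence $x^\nu\to(0,2)$ almost surely on $\Omega_R$.
\end{example}

\begin{remark}[Scope of the selection theorem]
Theorem~\ref{th:select} excludes no point of a stratum on which $\Lambda$ is
constant. This applies to zero-dimensional strata and to convex problems, where
all solutions share one multiplier. When $\cZ$ contains a continuum, the theorem
does not assert convergence of the iterates. Its proof shows that limit curves
are ultimately constant. The direction of the flow \eqref{eq:flow} is seen in
which critical points are chosen, as in Example~\ref{ex:box} and in the next
section.
\end{remark}

\section{Convergence to maximizers of the threshold}\label{s:max}

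\begin{definition}[Regular KKT point]
A point $\bar x\in\cS^\circ$ is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item Near $\bar x$, the set $\cS$ is a $C^\infty$ manifold $\Sigma$, and $H$ is
$C^\infty$.
\item Strict complementarity holds: $\supp\mu(\bar x)=\cA(\bar x)=:\cA$.
\item The kernel of the Hessian of $L_\cA$ in the variables $(x,\mu_\cA)$, at
$(\bar x,\mu_\cA(\bar x))$, has dimension $\dim\Sigma$.
\end{enumerate}
\end{definition}

The last requirement is the Morse--Bott condition. In this section, gradients
and Hessians of $\Lambda$ are taken along $\Sigma$.

\begin{lemma}[A retraction with quadratic error]\label{lem:retract}
Near a regular point there is a smooth retraction $\pi$ onto $\Sigma$ such that
\[
 \|x-\pi(x)\|\le K\|d(x)\|,\qquad
 D\pi(x)d(x)=\kappa(x)\grad\Lambda(\pi(x))+O(\|d(x)\|^2).
\]
\end{lemma}

\begin{proof}
Near $\bar x$ we have $\supp\mu(x)=\cA$. The points $(y,\mu_\cA(y))$,
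$y\in\Sigma$, form a manifold of critical points of $L_\cA$, and the Hessian is
nondegenerate on its normal spaces. The distance to this manifold is therefore
locally at most $K\|\nabla L_\cA\|$. By \eqref{eq:gradL}, there is $y\in\Sigma$
with
\[
 \|x-y\|+\|\mu(x)-\mu(y)\|\le K\|d(x)\|.
\]
For $w\in T_y\Sigma$, the vector $(w,\eta_w)$ lies in the kernel of the Hessian
at $(y,\mu(y))$. So the left side of \eqref{eq:pair} is
$O(\|w\|\,\|d(x)\|^2)$. With $\Pi_y$ defined by \eqref{eq:Pi}, it follows that
\[
 \Pi_yd(x)=\kappa(x)\grad\Lambda(y)+O(\|d(x)\|^2).
\]
The spaces $\ker\Pi_{y'}$, $y'\in\Sigma$, form a smooth bundle complementary to
$T\Sigma$. By the inverse function theorem, the rule $\pi(y'+v)=y'$ for small
$v\in\ker\Pi_{y'}$ defines a smooth retraction with $D\pi(y')=\Pi_{y'}$. Both
$x$ and $\pi(x)$ are within $K\|d(x)\|$ of $y$, which proves the lemma.
\end{proof}

Results on avoidance of unstable equilibria go back to
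\cite{Pemantle,BrandiereDuflo}, and we use their device of measuring the
distance to a center-stable manifold. These results do not apply directly,
because $d$ is nonsmooth and vanishes identically on $\Sigma$. In particular,
the points excluded below can be global minimizers of \eqref{eq:prob}.

\begin{theorem}[Avoidance]\label{th:avoid}
Let Assumptions~\ref{as:data} and~\ref{as:noise} hold, and let
$\sum_\nu\gamma_\nu^{3/2}=\infty$. Let $\bar x$ be a regular point at which
$\grad\Lambda$ vanishes and the Hessian of $\Lambda|_\Sigma$ has a positive
eigenvalue. Then $\PP(x^\nu\to\bar x)=0$.
\end{theorem}

\begin{proof}
\emph{An expanding coordinate.}
Choose coordinates $(y_1,y_2)$ on $\Sigma$, centered at $\bar x$, in which the
linearization of $\grad\Lambda$ is diagonal. Let the block $A_+$ acting on $y_1$
contain exactly the positive eigenvalues. The center-stable manifold theorem
\cite{Kelley} provides a locally invariant $C^2$ graph $y_1=\varphi(y_2)$ with
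$\varphi(0)=0$ and $D\varphi(0)=0$. Put $U_0=y_1-\varphi(y_2)$. The $C^1$ map
$DU_0\grad\Lambda$ vanishes on $\{U_0=0\}$, so it equals $(A_++o(1))U_0$ near
$\bar x$. In particular, $U_0^TDU_0\grad\Lambda\ge0$ there.

Extend $U=U_0\circ\pi$ from a neighborhood of $\bar x$ to a compactly supported
$C^2$ map. For $x^\nu$ in a small ball $\cU$ about $\bar x$, put
\[
 \widehat U_\nu=U(x^\nu)+\gamma_\nu\kappa(x^\nu)(DU_0\grad\Lambda)(\pi(x^\nu)),
 \qquad \xi_\nu=DU(x^\nu)M_\nu .
\]
Then $\|\widehat U_\nu\|\ge\|U(x^\nu)\|$. Lemma~\ref{lem:retract} and Taylor's
formula give
\begin{equation}\label{eq:U}
 U(x^{\nu+1})=\widehat U_\nu+\gamma_\nu\xi_\nu+r_\nu,\qquad
 \|r_\nu\|\le K\bigl(\gamma_\nu\|d^\nu\|^2+\gamma_\nu^2\|\dt^\nu\|^2\bigr).
\end{equation}
Since $DU(\bar x)\ne0$, the vector $\xi_\nu$ satisfies the hypotheses of
Lemma~\ref{lem:gap} conditionally on $\mathcal F_\nu$.

\emph{The remainders.}
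Fix $\epsilon>0$, and shrink $\cU$ so that $\|g\|\le\epsilon$ on it. The
constants below do not depend on $\epsilon$. Put
\[
 \omega_j=\Bigl(\sum_{\nu\ge j}\gamma_\nu^2\Bigr)^{1/2},\qquad
 E_j=\{x^\nu\in\cU\text{ for all }\nu\ge j,\ x^\nu\to\bar x\},\qquad
 R_j=\sum_{\nu\ge j}\|r_\nu\|.
\]
Both $V$ and $g$ vanish on $\Sigma$. So \eqref{eq:V1}, based at $\pi(x^j)$, and
Lemma~\ref{lem:retract} give $V(x^j)\le K\|d^j\|^2$ on $E_j$. Sum
\eqref{eq:descent} over $\nu\ge j$ on $E_j$, where $V(x^\nu)\to0$. The
martingale term has conditional $L^2$ norm at most $\epsilon\sigma\omega_j$.
Therefore
\begin{equation}\label{eq:R}
 \EE_j[\mathbf1_{E_j}R_j]\le K\bigl(\|d^j\|^2+\epsilon\omega_j+\omega_j^2\bigr).
\end{equation}

\emph{A martingale that convergence forces to be negative.}
Fix $j$ and write $\psi=\psi_{\omega_j}$. For $\nu\ge j$, let
\[
 B_\nu=\mathbf1_{\{x^\nu\in\cU\}}
 \bigl(\psi(\widehat U_\nu+\gamma_\nu\xi_\nu)-\psi(\widehat U_\nu)\bigr),
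 \qquad N_\nu=B_\nu-\EE_\nu B_\nu .
\]
Then $\EE_\nu B_\nu\ge0$ and $\EE_\nu N_\nu^2\le K\gamma_\nu^2$. On $E_j$,
\eqref{eq:U} gives
$\psi(\widehat U_{\nu+1})\ge\psi(\widehat U_\nu)+B_\nu-\|r_\nu\|$, and
$\psi(\widehat U_\nu)\to\omega_j$. Hence, on $E_j$ and for every $i\ge j$,
\begin{equation}\label{eq:N}
 \sum_{\nu\ge i}N_\nu\le
 -\bigl(\psi(\widehat U_i)-\omega_j\bigr)-\sum_{\nu\ge i}\EE_\nu B_\nu+R_j .
\end{equation}
Let $\tau$ be the first $\nu\ge j$ with $x^\nu\in\cU$ and
$\|\widehat U_\nu\|>\omega_j$, and set
\[
 \mathcal M=\sum_{\nu\ge j}\bigl(1+\mathbf1_{\{\nu\ge\tau\}}\bigr)N_\nu .
\]
If $\tau=\infty$, use \eqref{eq:N} with $i=j$; on $E_j$, Lemma~\ref{lem:gap}
gives $\sum_{\nu\ge j}\EE_\nu B_\nu\ge c\omega_j$. If $\tau<\infty$, add
\eqref{eq:N} for $i=j$ and $i=\tau$, and use
$\psi(\widehat U_\tau)\ge\sqrt2\,\omega_j$. In both cases,
\[
 \mathcal M\le-c\omega_j+2R_j\qquad\text{on }E_j .
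\]
Let $p_j=\PP(E_j\mid\mathcal F_j)$. Since $\EE_j\mathcal M=0$ and
$\EE_j\mathcal M^2\le K\omega_j^2$, we have
$\EE_j[\mathbf1_{E_j}\mathcal M]\ge-K\omega_j\sqrt{1-p_j}$. Together with
\eqref{eq:R}, this yields
\begin{equation}\label{eq:p}
 c\,p_j\le K\Bigl(\sqrt{1-p_j}+\frac{\|d^j\|^2}{\omega_j}+\epsilon+\omega_j\Bigr).
\end{equation}

\emph{Conclusion.}
The series $\sum_j\gamma_j\omega_j$ diverges. Indeed,
$\gamma_j\omega_j\ge\sqrt j\,\gamma_{2j}^2$, so its convergence would imply
$\sum_j\sqrt j\,\gamma_j^2<\infty$. H\"older's inequality would then give
\[
 \sum_{j\ge1}\gamma_j^{3/2}\le
 \Bigl(\sum_{j\ge1}\sqrt j\,\gamma_j^2\Bigr)^{3/4}
 \Bigl(\sum_{j\ge1}j^{-3/2}\Bigr)^{1/4}<\infty .
\]
By Lemma~\ref{lem:square}, it follows that $\liminf_j\|d^j\|^2/\omega_j=0$
almost surely on $\{x^\nu\to\bar x\}$. The events $E_j$ increase to this event,
so L\'evy's zero--one law gives $p_j\to1$ almost surely on it. If it had
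positive probability, \eqref{eq:p} would imply $c\le K\epsilon$. This is false
for small $\epsilon$.
\end{proof}

\begin{corollary}[Convergence to a local maximizer]\label{cor:max}
Let Assumptions~\ref{as:data} and~\ref{as:noise} hold, and let
$\sum_\nu\gamma_\nu^{3/2}=\infty$. Let $\Sigma\subseteq\cS^\circ$ be a compact
connected component of $\cS$ that consists of regular points. Suppose that all
critical points of $\Lambda|_\Sigma$ are nondegenerate. Then, almost surely on
$\{\dist(x^\nu,\Sigma)\to0\}$, the iterates converge to a local maximizer of
$\Lambda|_\Sigma$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:retract} gives \eqref{eq:key} on $\Sigma$ with
$\Pi_y=D\pi(y)$. An adapted partition therefore remains adapted when its strata
inside $\Sigma$ are merged into one. By Theorem~\ref{th:select}, the connected
set of accumulation points lies in the finite critical set of
$\Lambda|_\Sigma$. So the iterates converge to a critical point, and
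Theorem~\ref{th:avoid} excludes those that are not local maximizers.
\end{proof}

\begin{example}[A sphere of minimizers]
Let $n\ge2$, $H=I$, $F(x)=(3+x_1)(1-\|x\|^2)$, and $C(x)=\|x\|^2-1$. The global
minimizers form the unit sphere. They are regular, and $\Lambda=3+x_1$ there.
If $\sum_\nu\gamma_\nu^{3/2}=\infty$, almost every run that approaches the sphere
converges to $(1,0,\ldots,0)$, whatever its starting point and whatever noise
satisfying \eqref{eq:noise} is used. If the series converges,
Theorem~\ref{th:frozen} applies at every point of the sphere.
\end{example}

\section{Why linear independence is needed}\label{s:mfcq}

When multipliers are not unique, the penalty threshold is the least
$\ell_1$-norm of a multiplier. The next example satisfies all hypotheses of
\cite[Theorem~3.8]{ghostSA}, yet this threshold is not constant on the set of
accumulation points.

\begin{example}[Perpetual rotation]
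For $x\in\RR^2$, put $z=(\|x\|^2-1)/2$ and $x^\perp=(-x_2,x_1)$. Let
$a_1,\ldots,a_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$, and let
$\delta\in(0,1]$ be chosen below. Take $H=I$ and
\[
 F=-z,\qquad C_i=z\exp(G_i)\quad(0\le i\le4),
\]
where $G_0=\delta x_1$ and $G_i=a_i^T(x+2zx^\perp)-3$ for $i\ge1$. The feasible
set is the unit disc, and the minimizers form the unit circle. Near the circle,
eMFCQ holds with the direction $-x$, we have $\kappa=(1-\lambda)\phi$, and
$\exp(G_i)\le\frac12\exp(G_0)$ for $i\ge1$. On the circle, the multipliers are
the solutions $\mu\ge0$ of $\sum_i\mu_i\exp(G_i)=1$. So the penalty threshold is
$\exp(-\delta x_1)$. The rows of \eqref{eq:qp} read
\[
 \exp(G_i)\,\bigl(z+x^Td+z\nabla G_i^Td\bigr)\le\kappa .
\]

\emph{Outside the disc.}
For small $z>0$, keeping only row $0$ gives $d=x-s(x+z\nabla G_0)$ with
$s=1+O(z)$. Thus $d=O(z)$ and
\begin{equation}\label{eq:out}
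 x^Td=-\lambda z+O(z^2),\qquad |d^Tx^\perp|\le2\delta z .
\end{equation}
This vector satisfies the other rows, since their factors $\exp(G_i)$ are at
most half as large. It is therefore the population direction.

\emph{Inside the disc.}
For $z<0$ we have $\kappa=0$. Substitute $d=|z|u$ and $s=(1-x^Tu)/|z|$. Without
the box, the subproblem becomes
\[
 \min_{u,s}\ s+\tfrac12\|u\|^2\qquad\text{subject to}\qquad
 x^Tu+|z|s=1,\quad s\ge-\nabla G_i(x)^Tu\quad(0\le i\le4).
\]
This problem also makes sense at $z=0$. There it has a unique solution and a
strictly feasible point, and its level sets are locally uniformly bounded. Its
solution is therefore continuous in $(x,\delta)$ at $z=0$, for
$\delta\in[0,1]$. In particular $d=O(|z|)$, and the box is inactive.

At $z=0$, write $u=x+tx^\perp$ and $N(t)=\|x+tx^\perp\|_\infty$. Then $t$
minimizes the convex function
\[
 \max\{-\delta u_1,\ N(t+2)\}+t^2/2 .
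\]
Since $N(2)\ge\sqrt{5/2}>1$, the maximum equals $N(t+2)$ near $t=0$. Since $N$ is
convex and $N(0)\le1$, its left derivative at $2$ is positive. So the minimizer
is negative. By compactness there is $c_1>0$, independent of $\delta$, such that
for small $z<0$,
\begin{equation}\label{eq:in}
 x^Td=(1+o(1))|z|,\qquad d^Tx^\perp\le-c_1|z| .
\end{equation}
Fix $\delta<c_1\lambda/4$.

\emph{The iterates.}
Start on the circle, and let the $M_\nu$ be independent and uniform on a circle
of radius $\sigma$. Take stepsizes as in Assumption~\ref{as:noise} with
$\sum_\nu\gamma_\nu^{3/2}=\infty$. For $z_\nu=z(x^\nu)$,
\begin{equation}\label{eq:z}
 z_{\nu+1}=z_\nu+\gamma_\nu(x^\nu)^T(d^\nu+M_\nu)
 +\tfrac12\gamma_\nu^2\|\dt^\nu\|^2 .
\end{equation}
Choose a small $\bar z>0$, and then choose $\sigma$ and $\gamma_0$ small. In the
annulus $\{|z|\le\bar z\}$, each step then changes $z$ by at most $\bar z/2$. By
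\eqref{eq:out}--\eqref{eq:z}, it decreases $|z|$ whenever $|z|\ge\bar z/2$. The
iterates thus remain in this compact annulus, and \cite[Theorem~3.8]{ghostSA}
gives $z_\nu\to0$ almost surely.

Put $S^\pm_\ell=\sum_{\nu<\ell}\gamma_\nu(z_\nu)_\pm$. By \eqref{eq:z}, the
series $\sum_\nu\gamma_\nu(x^\nu)^Td^\nu$ converges. So \eqref{eq:out} and
\eqref{eq:in} imply $S_\ell^+\le(2/\lambda)S_\ell^-+O(1)$.
Lemma~\ref{lem:clock}(1) with $f=z$ gives $S_\ell^++S_\ell^-\to\infty$. Hence
$S_\ell^-\to\infty$.

Up to terms with a convergent series, the increments of the polar angle are
$\gamma_\nu(d^\nu)^T(x^\nu)^\perp/\|x^\nu\|^2$. The accumulated angle at time
$\ell$ is therefore at most
\[
 -c_1S_\ell^-+2\delta S_\ell^++O(1)
 \le-(c_1-4\delta/\lambda)S_\ell^-+O(1)\longrightarrow-\infty .
\]
The steps tend to zero, so almost surely every point of the circle is an
accumulation point.
\end{example}

\section{Conclusions}

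The relaxation in the ghost subproblem vanishes on the feasible set, but under
noise its accumulated effect can decide the limit. For analytic problems with
LICQ and nonincreasing Robbins--Monro stepsizes, the dividing line is the
summability of $\gamma_\nu^{3/2}$. When this series diverges, the iterates
accumulate only at stratified critical points of the penalty threshold. In the
nondegenerate case they converge to a KKT point that locally requires the
largest penalty weight. When the series converges, they can settle near any
local minimizer.

Two questions remain open. One is whether the iterates always converge under
LICQ when the threshold has a continuum of critical points. The other is to
describe the slow motion under eMFCQ alone, where it need not be a gradient
flow.

\begin{thebibliography}{99}

\bibitem{AttouchCominetti}
H.~Attouch and R.~Cominetti.
A dynamical approach to convex minimization coupling approximation with the
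steepest descent method.
\emph{J. Differential Equations}, 128:519--540, 1996.

\bibitem{Benaim}
M.~Bena\"im.
Dynamics of stochastic approximation algorithms.
In \emph{S\'eminaire de Probabilit\'es XXXIII}, pages 1--68. Springer, 1999.

\bibitem{BrandiereDuflo}
O.~Brandi\`ere and M.~Duflo.
Les algorithmes stochastiques contournent-ils les pi\`eges?
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32:395--427, 1996.

\bibitem{ghostSA}
H.~Choudhary, F.~Facchinei, V.~Kungurtsev, L.~Lampariello, and G.~Scutari.
Ghost stochastic approximation for nonconvex optimization with expectation
constraints. arXiv:2307.02943, version dated November 30, 2026.

\bibitem{CurtisJiangWang}
F.~E. Curtis, X.~Jiang, and Q.~Wang.
Almost-sure convergence of iterates and multipliers in stochastic sequential
quadratic optimization. arXiv:2308.03687, 2023.

\bibitem{DavisDrusvyatskiy}
D.~Davis and D.~Drusvyatskiy.
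Stochastic model-based minimization of weakly convex functions.
\emph{SIAM J. Optim.}, 29:207--239, 2019.

\bibitem{DDKL}
D.~Davis, D.~Drusvyatskiy, S.~Kakade, and J.~D. Lee.
Stochastic subgradient method converges on tame functions.
\emph{Found. Comput. Math.}, 20:119--154, 2020.

\bibitem{DereichKassing}
S.~Dereich and S.~Kassing.
Convergence of stochastic gradient descent schemes for
{\L}ojasiewicz-landscapes. arXiv:2102.09385, 2021.

\bibitem{DriesMiller}
L.~van den Dries and C.~Miller.
Geometric categories and o-minimal structures.
\emph{Duke Math. J.}, 84:497--540, 1996.

\bibitem{ghost}
F.~Facchinei, V.~Kungurtsev, L.~Lampariello, and G.~Scutari.
Ghost penalties in nonconvex constrained optimization: diminishing stepsizes
and iteration complexity.
\emph{Math. Oper. Res.}, 46:595--627, 2021.

\bibitem{HammLe}
H.~A. Hamm and L\^e D.~T.
Un th\'eor\`eme de Zariski du type de Lefschetz.
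\emph{Ann. Sci. \'Ecole Norm. Sup.}, 6, 1973.

\bibitem{Hironaka}
H.~Hironaka.
Stratification and flatness.
In \emph{Real and Complex Singularities (Oslo, 1976)}, pages 199--265.
Sijthoff and Noordhoff, 1977.

\bibitem{Katzenberger}
G.~S. Katzenberger.
Solutions of a stochastic differential equation forced onto a manifold by a
large drift. \emph{Ann. Probab.}, 19:1587--1628, 1991.

\bibitem{Kelley}
A.~Kelley.
The stable, center-stable, center, center-unstable, unstable manifolds.
\emph{J. Differential Equations}, 3:546--570, 1967.

\bibitem{Larsson}
M.~Larsson.
Langevin dynamics along the zero set of real-analytic potentials.
arXiv:2608.09840, 2026.

\bibitem{LiWangArora}
Z.~Li, T.~Wang, and S.~Arora.
What happens after SGD reaches zero loss? A mathematical framework.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem{Lojasiewicz}
S.~{\L}ojasiewicz.
\emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.

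\bibitem{Pemantle}
R.~Pemantle.
Nonconvergence to unstable points in urn models and stochastic approximations.
\emph{Ann. Probab.}, 18:698--712, 1990.

\bibitem{Shalova}
A.~Shalova, A.~Schlichting, and M.~Peletier.
Singular-limit analysis of gradient descent with noise injection.
arXiv:2404.12293, 2024.

\bibitem{Tadic}
V.~B. Tadi\'c.
Convergence and convergence rate of stochastic gradient search in the case of
multiple and non-isolated extrema.
\emph{Stochastic Process. Appl.}, 125:1715--1755, 2015.

\bibitem{WangZhu}
Y.~Wang and L.~Zhu.
Non-convex optimization in singular loss landscapes: selection of minimizers
and simulated annealing. arXiv:2612.04186, 2026.

\bibitem{ZhangHuo}
Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie.
Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth
contractive SA. arXiv:2404.06023, 2024.

\end{thebibliography}
\end{document}
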